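# A short proof of Hellinger posterior consistency for sparse Bayesian group lasso classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the posterior consistency theorem of Majumder, Maiti and Datta for logistic regression with a spike and slab group lasso prior. The proof applies one deterministic lower bound on the marginal likelihood twice and then integrates. It uses no tests, sieves, coverings, martingales or general contraction theorem. We assume bounded covariates, a maximal model size satisfying the first two growth conditions of the original theorem, a penalty parameter that is at least one and not too large, and a true coefficient vector that is well approximated within the allowed model size. The original list of conditions does not by itself ensure the last two requirements, and two examples show that its conclusion can then fail. Both requirements hold if the remarks accompanying that list are taken as assumptions. They also hold if two conditions are restored from the theorem of Jiang on which the list is based. In either case we recover both original conclusions, with any exponent constants in $(0,1/2)$.

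**Keywords**

Bayesian group lasso, Hellinger distance, logistic regression, posterior consistency, spike and slab

## 1 Introduction

Imaging studies of Alzheimer's disease record several measurements on each of many brain subregions, and only a few subregions are expected to separate patients from controls. Majumder, Maiti and Datta[1] treat the measurements on one subregion as a group and fit a logistic regression with the spike and slab prior of Xu and Ghosh.[2] Their main theorem states that the posterior mass outside a Hellinger ball around the true density is exponentially small, except on an event of exponentially small probability.

According to their article, the proof follows Jiang.[3] (It appears in a supplement that we have not seen.) Jiang's argument belongs to the framework of Ghosal et al.[4] One constructs a sieve, bounds its entropy to obtain tests, bounds the prior mass outside it, and estimates the prior mass near the truth. Atchadé[5] and Jeong and Ghosal[6] obtained contraction rates for the coefficients of sparse logistic and generalized linear models. Li and Lu[7] recently proved a Bernstein–von Mises theorem under design and signal conditions that are not assumed here.

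The closest earlier arguments without tests are those of Walker[8] and Walker et al.[9] They cover the parameter space by Hellinger balls and bound the posterior mass of each ball by its square root. A martingale controls each numerator, and a Kullback–Leibler lemma controls the denominator. The Hellinger bounds of Zhang[10] for the ordinary posterior also use a discretization. Coverings can be avoided by raising the likelihood to a fractional power (Walker and Hjort,[11] Bhattacharya et al.[12]), but this changes the posterior.

In this article we take the square root of the ordinary posterior *density*, so that nothing has to be covered. This is possible because the logistic log-likelihood and the logarithm of the slab are both Lipschitz, which bounds the posterior density for every dataset. The same bound, evaluated near the truth, controls the denominator.

Both ingredients have precedents. Deterministic lower bounds on a logistic marginal likelihood are known as regret bounds (Kakade and Ng,[13] Foster et al.[14]), and Castillo et al.[15] bound a marginal likelihood by translating a Laplace slab. The square root device is that of Walker and coauthors,[8,9,11] and is related to the work of Barron and Cover[16] on countable models. Our contribution is to combine the two.

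Sections 2 and 3 describe the prior and the model. Section 4 states and proves the theorem and derives the original statement from it. Section 5 gives the two examples, and Section 6 concludes.

## 2 Group lasso

Let $P_n\ge2$ coefficients be divided into $G$ groups of sizes $m_1,\dots,m_G$. The group lasso of Yuan and Lin[17] penalizes the norm

$$\|\beta\|=\sum_{g=1}^G\|\beta_g\|_2 .$$

A *model* $\xi\subseteq\{1,\dots,P_n\}$ is a union of groups, and $|\xi|$ is its number of coordinates. We write $\mathbb R^\xi$ for the vectors that vanish outside $\xi$. This space carries Lebesgue measure, which is a unit point mass when $\xi$ is empty.

### 2.1 Bayesian group lasso

In the hierarchy of Kyung et al.[18] and Xu and Ghosh,[2] an included group has $\beta_g\mid\tau_g^2\sim N(0,\tau_g^2I)$ with $\tau_g^2\sim\mathrm{Gamma}\{(m_g+1)/2,\lambda_n^2/2\}$. Integrating out the variances gives the slab density $c_\xi e^{-\lambda_n\|\beta\|}$ on $\mathbb R^\xi$. We take this as the definition of the slab, as does the original theorem. The value of the normalizing constant $c_\xi$ is not needed, because rescaling $\beta$ gives

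$$c_\xi\int_{\mathbb R^\xi}e^{-t\|\beta\|}\,d\beta=(\lambda_n/t)^{|\xi|},\qquad t>0. \tag{1}$$

## 3 Bayesian group lasso with logistic regression

The data $D^n$ are $n$ independent copies of $(x,y)$, where $y\in\{0,1\}$ and $|x_j|\le1$ for all $j$. Densities are taken with respect to the product of the law of $x$ and counting measure. The logistic density is

$$f_\beta(x,y)=\exp\{y\,x^T\beta-\log(1+e^{x^T\beta})\},$$

and the true density is $f^*=f_{\beta^*}$. Both $\beta^*$ and the law of $x$ may depend on $n$. The Hellinger distance is given by $d(f,f^*)^2=\int(\sqrt f-\sqrt{f^*})^2$.

Let $K_n$ be the maximal model size, with $1\le K_n\le P_n$. As in Jiang,[3] this means that the prior is supported on $\mathcal M_n=\{\xi:|\xi|\le K_n\}$. An unrestricted prior has $K_n=P_n$. There are at most $(P_n+1)^{K_n}\le P_n^{2K_n}$ models in $\mathcal M_n$.

The prior draws $\xi\in\mathcal M_n$ with probability $w(\xi)$ and then draws $\beta$ from the slab. We require only that, for a constant $C\geq 0$,

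$$w(\xi)\le P_n^{CK_n}\,w(\xi')\qquad\text{for all }\xi,\xi'\in\mathcal M_n. \tag{2}$$

The weights of Majumder et al.[1] satisfy (2). They are proportional to $\mathrm{Beta}(a+N-k,b+k)$ with fixed $a,b>0$. In their Section 4, $N=P_n$ and $k=|\xi|$, while in their Section 3, $N=G$ and $k$ counts the included groups. In both cases $0\le k\le K_n$, and increasing $k$ by one multiplies the weight by $(b+k)/(a+N-k-1)$. This ratio lies between $P_n^{-C}$ and $P_n^{C}$ for some $C=C(a,b)$.

Their equation (8) omits part of the normalizing constant of the slab. Taking it literally multiplies the weight by $2^{(m_g+1)/2}\Gamma\{(m_g+1)/2\}\in[1,(2m_g)^{m_g}]$ for each included group, so (2) still holds with $C+2$ in place of $C$.

## 4 Posterior consistency

Write $u_n\prec v_n$ if $u_n/v_n\to0$. Let $\pi[\,\cdot\mid D^n]$ denote the posterior, and let $\Pr$ and $E$ refer to the true law of $D^n$. Define

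$$\Delta_n=\min_{\xi\in\mathcal M_n}\sum_{j\notin\xi}|\beta_j^*|,$$

which is zero when the true model has size at most $K_n$. Let $\epsilon_n\in(0,1]$ satisfy $n\epsilon_n^2\to\infty$, and consider the following conditions.

1. $K_n\log(1/\epsilon_n^2)\prec n\epsilon_n^2$.
2. $K_n\log P_n\prec n\epsilon_n^2$.
3. $\lambda_n\ge1$ and $\lambda_n\|\beta^*\|\prec n\epsilon_n^2$.
4. $\Delta_n\prec\epsilon_n^2$.

**Theorem 1.** *For the model and prior of Section 3, Conditions 1–4 imply*

$$E\,\pi[d(f_\beta,f^*)>\epsilon_n\mid D^n]\le\exp\{-(\tfrac12-o(1))\,n\epsilon_n^2\}. \tag{3}$$

*Consequently, for any $c_0,c_1\in(0,1/2)$:*

*(i)* $\displaystyle\lim_{n\to\infty}\Pr\big\{\pi[d(f_\beta,f^*)\le\epsilon_n\mid D^n]\ge1-e^{-c_0n\epsilon_n^2}\big\}=1$;

*(ii) for all sufficiently large $n$,*

$$\Pr\big\{\pi[d(f_\beta,f^*)>\epsilon_n\mid D^n]\ge e^{-0.5c_1n\epsilon_n^2}\big\}\le e^{-0.5c_1n\epsilon_n^2}.$$

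### 4.1 Proof of Theorem 1

We drop the subscript $n$ and put

$$L(\beta)=\prod_{i=1}^n\frac{f_\beta(x_i,y_i)}{f^*(x_i,y_i)},\qquad F_\xi(\beta)=w(\xi)e^{-\lambda\|\beta\|}L(\beta),\qquad Z=\sum_{\xi\in\mathcal M}c_\xi\int_{\mathbb R^\xi}F_\xi(\beta)\,d\beta .$$

The posterior density of $(\xi,\beta)$ is $c_\xi F_\xi(\beta)/Z$. The function $h\mapsto yh-\log(1+e^h)$ has derivative in $(-1,1)$, and $|x_j|\le1$. Hence, for all $\beta$ and $u$,

$$L(\beta+u)\ge L(\beta)\,e^{-n\|u\|_1}. \tag{4}$$

*A lower bound on $Z$.* Let $M=(1+nP)^K$. By (4), the inequality $\|u\|_1\le P\|u\|$, identity (1) and $\lambda\ge1$, every $\xi\in\mathcal M$ and $\beta\in\mathbb R^\xi$ satisfy

$$Z\ge c_\xi\int_{\mathbb R^\xi}F_\xi(\beta+u)\,du\ge F_\xi(\beta)\,c_\xi\int_{\mathbb R^\xi}e^{-(\lambda+nP)\|u\|}\,du\ge\frac{F_\xi(\beta)}{M}. \tag{5}$$

*Using the bound twice.* Let $\xi_0$ attain the minimum defining $\Delta$, and let $\beta^0$ equal $\beta^*$ on $\xi_0$ and zero elsewhere. The geometric mean of (5) at $(\xi,\beta)$ and at $(\xi_0,\beta^0)$ is $Z\ge M^{-1}\{F_\xi(\beta)F_{\xi_0}(\beta^0)\}^{1/2}$. Together with (2) and $\|\beta^0\|\le\|\beta^*\|$, this gives

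$$\frac{F_\xi(\beta)}{Z}\le M\sqrt{\frac{F_\xi(\beta)}{F_{\xi_0}(\beta^0)}}\le MP^{CK/2}e^{\lambda\|\beta^*\|/2}\;e^{-\lambda\|\beta\|/2}\sqrt{\frac{L(\beta)}{L(\beta^0)}}. \tag{6}$$

*Integration.* Since $L(\beta^*)=1$, (4) gives $L(\beta^0)\ge e^{-n\Delta}$. By independence, $E\sqrt{L(\beta)}=\{1-d(f_\beta,f^*)^2/2\}^n$. Therefore

$$E\sqrt{L(\beta)/L(\beta^0)}\le e^{n(\Delta-\epsilon^2)/2}\qquad\text{whenever }d(f_\beta,f^*)>\epsilon. \tag{7}$$

Take expectations in (6), integrate against $c_\xi\,d\beta$ over these $\beta$, and sum over the at most $P^{2K}$ models. By (1), the factor $e^{-\lambda\|\beta\|/2}$ integrates to at most $2^K$ in each model. Tonelli's theorem and $2(1+nP)\le nP^3$ yield

$$E\,\pi[d(f_\beta,f^*)>\epsilon\mid D^n]\le\big(nP^{5+C/2}\big)^K\exp\Big\{\frac{\lambda\|\beta^*\|+n\Delta-n\epsilon^2}{2}\Big\}. \tag{8}$$

Conditions 2–4 make $K\log P$, $\lambda\|\beta^*\|$ and $n\Delta$ all $o(n\epsilon^2)$. The same holds for

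$$K\log n=K\log(1/\epsilon^2)+K\log K+K\log(n\epsilon^2/K).$$

Indeed, Condition 1 handles the first term, and Condition 2 handles the other two because $K\le P$ and $n\epsilon^2/K\to\infty$. This proves (3). Statements (i) and (ii) follow by Markov's inequality. ∎

**Remark 1.** Theorem 1 remains true if Condition 4 is weakened to $\Delta_n\prec\epsilon_n$. Only (7) changes, as shown in the supplemental material below. This refinement is not needed to recover the original theorem.

### 4.2 Relation to the original statement

Conclusions (i) and (ii) are those of Majumder et al.,[1] who assert them for some positive constants. Their hypotheses use the following notation:

- $r_n\le K_n$ is the prior mean model size, treated as an integer, and $\Delta(r_n)=\inf_{|\xi|=r_n}\sum_{j\notin\xi}|\beta_j^*|$.
- $B(r_n)$ and $\bar B_n$ are the largest values of $\tau_g^{-2}$ and $\tau_g^2$ in models of size $r_n$.
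- $\widetilde B_n$ is the largest $\tau_g^2$ in models of size at most $K_n$.
- $D(R)=1+Re^R/(1+e^R)$.

They assume our Conditions 1 and 2, bounded covariates, a nondecreasing $P_n>G$, and

$$\lim_n\|\beta^*\|<\infty,\qquad 1\le\lambda_n\le B(r_n),\qquad \widetilde B_n\ge4,\qquad\Delta(r_n)\prec n\epsilon_n^2. \tag{9}$$

They also assume that the selected model has size $o(P_n)$ and that

$$K_n\log D\Big(\frac{K_n\bar B_nn\epsilon_n^2}{\lambda_n}\Big)\prec n\epsilon_n^2,\quad r_n\prec P_n,\quad r_n\log\bar B_n\prec n\epsilon_n^2,\quad\log\frac{r_n}{P_n}\le-\frac{4n\epsilon_n^2}{P_n}. \tag{10}$$

This list alone does not imply the conclusions, as Section 5 shows. It has two natural completions, and Theorem 1 covers both.

*Taking the accompanying remarks as assumptions.* The article describes $f^*$ as the density under a true model, calls $K_n$ the maximal model size, and describes $\lambda_n$ as inversely proportional to the sum of the $\tau_g^2$. Suppose accordingly that the true model belongs to $\mathcal M_n$ and that $\lambda_n=\kappa/\sum_g\tau_g^2$ for a constant $\kappa$. Then $\Delta_n=0$, and (9) gives $1\le\lambda_n\le\kappa/\widetilde B_n\le\kappa/4$. Since $\|\beta^*\|$ is bounded, Conditions 3 and 4 hold.

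*Restoring Jiang's conditions.* Conditions (7) and (8) of Jiang[3] are $\Delta(r_n)\prec\epsilon_n^2$ and $B(r_n)\prec n\epsilon_n^2$. The list above has an extra factor $n$ in the first and omits the second. With these two restored, $\Delta_n\le\Delta(r_n)\prec\epsilon_n^2$ and $1\le\lambda_n\le B(r_n)\prec n\epsilon_n^2$. Again Conditions 3 and 4 hold, and now every true coefficient may be nonzero.

Neither derivation uses (10).

## 5 Examples

We give two scenarios in which all the listed hypotheses of the original theorem hold and both conclusions fail. They also show that $\prec$ cannot be replaced by $O(\cdot)$ in Remark 1 or in Condition 3.

In both scenarios, take $P_n=n$, $K_n=2$, $a=b=1$ and $\epsilon_n=n^{-1/4}$. The last two coordinates form one group, and all other groups are singletons. The prior model size is asymptotically uniform on $\{0,1,2\}$, so $w(\emptyset)\to1/3$ and the mean size rounds to $r_n=1$.

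The original hypotheses treat the $\tau_g^2$ as given numbers, although they are integrated out of the posterior. Take $\tau_1^2=1/\lambda_n$ and $\tau_g^2=4$ otherwise, so that $B(r_n)=\lambda_n$ and $\bar B_n=\widetilde B_n=4$. Conditions 1 and 2, (9) and (10) then hold for large $n$ in both scenarios.

Put $t_n=10\epsilon_n$, and let $e_j$ be the $j$th unit vector. By differentiation, the Hellinger distance between Bernoulli laws with logits $h,h'\to0$ is $(1+o(1))|h-h'|/4$.

**(S1) The truth is not approximated closely enough.** Let $\lambda_n=1$, let $x$ be uniform on $\{e_1,e_2,e_3\}$, and let $\beta^*=t_n(e_1+e_2+e_3)$. Then Condition 3 holds and $\Delta_n=10\epsilon_n$. Every model in $\mathcal M_n$ omits one of the first three coordinates, so uniformly on the support of the prior,

$$d(f_\beta,f^*)^2\ge(1+o(1))\,t_n^2/48>\epsilon_n^2 .$$

For large $n$, the posterior probability of $d(f_\beta,f^*)>\epsilon_n$ is therefore one for every dataset.

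**(S2) The penalty is too large.** Let $x=t_ne_1$, $\beta^*=e_1$ and $\lambda_n=2nt_n^2$. Then $\Delta_n=0$ and $\lambda_n\|\beta^*\|=200n\epsilon_n^2$. Concavity of the log-likelihood gives $L(\beta)\le L(0)e^{S\beta_1}$, where $S=t_n\sum_i(y_i-\frac12)$. Both $|ES|$ and $\operatorname{var}S$ are at most $nt_n^2/4$, so Chebyshev's inequality gives $|S|\le\lambda_n/2$ with probability tending to one. On this event, since $Z\ge w(\emptyset)L(0)$,

$$\pi[\,|\beta_1|>\tfrac12\mid D^n]\le\frac1{w(\emptyset)}\int_{1/2}^\infty\lambda_ne^{-\lambda_nu/2}\,du=\frac{2e^{-\lambda_n/4}}{w(\emptyset)}\to0 .$$

Uniformly over $|\beta_1|\le\frac12$, we have $d(f_\beta,f^*)\ge(1+o(1))t_n/8>\epsilon_n$. Hence the posterior probability of $d(f_\beta,f^*)>\epsilon_n$ tends to one in probability.

## 6 Discussion

Inequality (5) does the work of several separate steps in earlier proofs. At an arbitrary point it bounds the posterior density, which removes the need for tests or coverings. At $\beta^0$ it bounds the denominator, with no exceptional event. No sieve is needed because the square root of the slab is integrable.

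The argument also gives the finite-sample bound (8), which holds in the setting of Section 3 for every $n$, every $\epsilon>0$ and every $\lambda_n\ge1$. It depends on the global Lipschitz property (4), so it does not apply as written to Poisson regression or to unbounded covariates. Like the original theorem, Theorem 1 concerns the fitted density and makes no claim that the true groups are selected.

## Supplemental material

*Proof of Remark 1.* We use a perturbation bound for the Hellinger affinity, of the kind familiar from robust testing (Birgé[19]). Write $f=f_\beta$, $f_0=f_{\beta^0}$, $d_0=d(f,f_0)$ and $\chi=e^{\Delta_n}-1$, so that $\chi\prec\epsilon_n$.

Since $|\log(f^*/f_0)|\le\Delta_n$, we have $|f^*-f_0|\le\chi f_0$, and hence $d(f^*,f_0)\le\chi$. Using $\int(f^*-f_0)=0$ and the Cauchy–Schwarz inequality,

$$\int f^*\sqrt{f/f_0}=\int\sqrt{ff_0}+\int\frac{f^*-f_0}{\sqrt{f_0}}\big(\sqrt f-\sqrt{f_0}\big)\le1-\frac{d_0^2}2+\chi d_0 .$$

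If $d(f,f^*)>\epsilon_n$, then $d_0\ge\epsilon_n-\chi$. For large $n$ the right side is then at most $1-(\epsilon_n-\chi)(\epsilon_n-3\chi)/2$. By independence,

$$E\sqrt{L(\beta)/L(\beta^0)}\le\exp\{-(\tfrac12-o(1))\,n\epsilon_n^2\}$$

uniformly over such $\beta$. Use this in place of (7). The rest of the proof is unchanged. ∎
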